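# THE NUCLEOLUS OF MIN-COST SPANNING TREE GAMES: A POLYNOMIAL ALGORITHM FOR PLANAR NETWORKS AND A DICHOTOMY FOR MINOR-CLOSED CLASSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Minimum cost spanning tree games are considered in which the useful links between players form a graph from a fixed minor-closed class, while the links to the supply are arbitrary. If the class excludes an apex graph, and in particular for planar networks, we prove that core membership can be tested and that a least core allocation, the nucleolus and the per-capita nucleolus can be computed in polynomial time. The same holds for the monotone game, in which a coalition pays for a Steiner tree. For every other minor-closed class these problems are NP-hard. For positive lengths, the nucleon of the monotone game obeys the same dichotomy, whereas the nucleon of the ordinary game is computable in polynomial time if the class excludes a planar graph and NP-hard otherwise.

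*Mathematics Subject Classification.* 91A12, 90C27, 05C83.
*Key words and phrases.* cooperative game, least core, nucleolus, spanning tree, planar graph, graph minor.

## 1. INTRODUCTION

The basic algorithmic questions about minimum cost spanning tree games have negative answers. Testing core membership is coNP-complete (Faigle *et al.* [1997]), and computing the nucleolus is NP-hard (Faigle *et al.* [1998b]). Faigle, Kern and Paulusma [2000] extended the latter result to the least core and to a family of weighted least cores. Their reduction encodes an arbitrary cover problem in the network.

The pipe and cable systems that motivate these games are usually planar or nearly so. In this paper, we show that the least core and the nucleolus are tractable on planar networks, and we determine the minor-closed classes to which this extends.

Let $N$ be a set of $n\ge 2$ players, let $s\notin N$ be the *supply*, and let $l\ge0$ be a rational length function on the complete graph on $V=N\cup\{s\}$. In the *MCST-game* of Bird [1976], a coalition $S\subseteq N$ has as its cost $c(S)$ the length of a minimum spanning tree (MST) of $S\cup\{s\}$. In the *monotone* game (Megiddo [1978a], Granot and Huberman [1981]), the coalition may also build through the nodes of other players, so that its cost is
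$$\bar c(S)=\min\{c(S')\mid S\subseteq S'\subseteq N\}.$$
The letter $\gamma$ stands for either $c$ or $\bar c$.

A graph $G$ on $N$ is a *network* of the game if
$$l(u,v)\ \ge\ \max\{l(u,s),\,l(v,s)\}\qquad\text{for all non-adjacent } u,v\in N .$$
Thus links between non-adjacent players are never needed. The supply is not a node of $G$, and the *supply links* $(v,s)$ are unrestricted.

We write $x(S)=\sum_{v\in S}x(v)$ and call $x\in\mathbb R^N$ an *allocation* if $x(N)=c(N)$. The allocations with $x(S)\le\gamma(S)$ for all $S$ form core$(\gamma)$. Charging each player for the first edge on its MST-path to $s$ gives a non-negative vector in core$(c)$ (Granot and Huberman [1981]). Hence both cores are non-empty.

Following Faigle, Kern and Paulusma [2000], we attach to a *priority function* $f$ the program
$$\begin{array}{lll}(P_f)&\max&\epsilon\\ &s.t.& x(S)\le\gamma(S)-\epsilon f(S)\quad (S\ne\emptyset,N)\\ &&x(N)=c(N).\end{array}$$
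Its optimal vectors $x$ form $f$-leastcore$(\gamma)$. For $f>0$, the *excess* of $S\neq\emptyset,N$ is $e(S,x)=(\gamma(S)-x(S))/f(S)$. The *$f$-nucleolus* is the allocation whose non-decreasingly ordered list of excesses is lexicographically largest. It lies in the $f$-least core, which in turn lies in the core.

Unless stated otherwise, $f$ is of one of two kinds:

- a *size priority* $f(S)=\varphi_n(|S|)$, where $0<\varphi_n(1)\le\dots\le\varphi_n(n-1)$ are rationals computable in time polynomial in $n$;
- the *cost priority* $f=\gamma$, for which we assume all lengths to be positive.

The choice $f\equiv1$ gives the least core (Maschler *et al.* [1979]) and the nucleolus (Schmeidler [1969]). The choice $f(S)=|S|$ gives the per-capita nucleolus, and $f=\gamma$ gives the nucleon (Faigle *et al.* [1998a]).

An *apex graph* is a graph that can be made planar by deleting at most one node. For games with a network in a fixed minor-closed class $\mathcal G$, we prove the following classification. The middle column applies to both $c$ and $\bar c$.

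| The class $\mathcal G$ | Core membership, an element of the $f$-least core, the $f$-nucleolus (other than the nucleon of $c$) | The nucleon of $c$ |
|---|---|---|
| excludes a planar graph | polynomial | polynomial |
| contains all planar graphs, excludes an apex graph | polynomial | NP-hard |
| contains all apex graphs | NP-hard (membership: coNP-complete) | NP-hard |

The main result is the algorithm in the second row, which covers planar networks and networks on any fixed surface. It computes the nucleolus of $\bar c$ although the evaluation of a single cost $\bar c(S)$ is an NP-hard planar Steiner tree problem.

Polynomial algorithms for the nucleolus were known for trees (Megiddo [1978b]) and for games whose MST has polynomially many subtrees (Kuipers *et al.* [2000]). The work closest to ours is that of Dvořák, Kakatelis and Knop [2026], who set out to determine the complexity of core membership on planar graphs. They give an algorithm for bounded treewidth and prove hardness for graphs that become planar after two node deletions. They also prove hardness for planar graphs when the condition $x(N)=c(N)$ is dropped. We show that with this condition the planar problem is polynomial.

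Section 2 uses the condition $x(N)=c(N)$ to restrict attention to coalitions whose complement is a subtree of the MST, an idea due to Granot and Huberman [1984]. There may still be exponentially many of them, but a subtree meets a path of the MST in one of only polynomially many ways. In Section 3, we show that a network without a fixed apex minor decomposes along boundedly many such paths. Section 4 contains the algorithms. Section 5 contains the hardness proofs and closes with some open problems.

## 2. SUBTREE COALITIONS

Let $G$ be a network of the game, and let $G^+$ consist of $G$ and all supply links. Suppose a spanning tree of $S\cup\{s\}$ uses an edge $(u,v)$ outside $G^+$, where $u$ is the end farther from $s$ in the tree. Replacing this edge by $(u,s)$ does not increase the length. So every coalition has a MST inside $G^+$.

Fix a MST $T\subseteq G^+$ of $V$ and root it at $s$. Let $V_v$ consist of $v$ and its descendants. By a *subtree* we mean a non-empty set $R\subseteq N$ that induces a connected subgraph of $T$. We will use the following property.

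(**T**) Each set $S\cup\{s\}$ has a MST in $G^+$ that contains all edges of $T[S\cup\{s\}]$.

Indeed, suppose a MST misses such an edge $e$. Adding $e$ closes a cycle, and this cycle has a second edge $e'$ between the two components of $T-e$. Then $e'\notin T$ and $l(e')\ge l(e)$, so we may exchange $e'$ for $e$.

The next inequality is the form of Granot and Huberman's reduction that we need. We prove it by the determinant argument for the multiple exchange of bases (cf. Greene [1973]).

**Lemma 2.1.** *Let $S\subseteq N$, and let $R_1,\dots,R_m$ be the components of $T[N\setminus S]$. Then*
$$c(S)-c(N)\ \ge\ \sum_{i=1}^m\big(c(N\setminus R_i)-c(N)\big).$$

*Proof:* Let $C_0\ni s,\ C_1,\dots,C_p$ be the components of $T[S\cup\{s\}]$. By (**T**), some MST of $S\cup\{s\}$ consists of these components and a set $F$ of $p$ further edges.

For $j\ge1$, let $v_j$ be the top node of $C_j$ and let $\chi_j$ be the indicator function of $V_{v_j}$. Each $\chi_j$ is constant on every component and vanishes on $C_0$. The restrictions of the $\chi_j$ to $S$ are linearly independent, since the matrix $(\chi_j(v_k))$ is triangular with unit diagonal when the $v_j$ are ordered by depth.

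Let $M$ be the square matrix with entry $\chi_j(u)-\chi_j(v)$ in row $(u,v)\in F$ and column $j$. If $Mz=0$, then $\sum_j z_j\chi_j$ is constant along a spanning tree of $S\cup\{s\}$ and hence vanishes on $S$. Thus $M$ is non-singular.

Let $J_i$ be the set of indices $j$ for which the parent of $v_j$ lies in $R_i$. These sets partition the columns. By Laplace expansion, $F$ has a partition $F_1,\dots,F_m$ such that each submatrix $M[F_i,J_i]$ is square and non-singular (possibly empty).

The components of $T-R_i$ are the one containing $s$ and the sets $V_{v_j}$ with $j\in J_i$. The edges of $F_i$ connect them, for otherwise some non-empty set of columns of $M[F_i,J_i]$ would sum to zero. Let $\lambda_i$ be the total length of the edges of $T$ that meet $R_i$. Then
$$c(N\setminus R_i)-c(N)\le l(F_i)-\lambda_i .$$
No edge of $T$ meets two of the $R_i$, so the right-hand sides add up to $c(S)-c(N)$. $\diamond$

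To treat both games together, put $b(R)=c(N\setminus R)$ for every subtree $R$, with one exception: if $\gamma=\bar c$, put $b(\{v\})=\min\{c(N\setminus\{v\}),c(N)\}$. In either game,
$$\gamma(N\setminus R)\le b(R).\tag{2.1}$$
(For the redundancy of core constraints in monotone games, see also Granot and Maschler [1998].)

**Lemma 2.2.** *For every $S\subsetneq N$, the set $N\setminus S$ has a partition into subtrees $R_1,\dots,R_m$ such that every allocation $x$ satisfies*
$$\gamma(S)-x(S)\ \ge\ \sum_{i=1}^m\big(b(R_i)-x(N\setminus R_i)\big).$$

*Proof:* Since $x(N)=c(N)$, the inequality says that $\gamma(S)-c(N)\ge\sum_i(b(R_i)-c(N))$. For $\gamma=c$ this is Lemma 2.1. For $\gamma=\bar c$, choose $S'\supseteq S$ with $\bar c(S)=c(S')$ and apply Lemma 2.1 to $S'$. Then add the nodes of $S'\setminus S$ as singletons, whose terms are non-positive. $\diamond$

## 3. ROOT PATH DECOMPOSITIONS

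In this section, $G$ is a connected graph with at most $n$ nodes and $T$ is an arbitrary spanning tree of $G$ with root $r$. A *root path* is a path of $T$ that starts at $r$. For a node set $X$, let $X^\uparrow$ be the set of nodes on the root paths that end in $X$.

A *tree decomposition* of $G$ is a tree of node sets, called *bags*, such that every edge lies in a bag and the bags containing any given node form a non-empty connected part of the tree. Three standard facts will be used (see, *e.g.*, Robertson and Seymour [1986a]):

- every clique lies in a bag;
- the bags meeting a connected node set form a connected part of the tree;
- for every node set $A$ there is a bag $B$ such that each component of $G-B$ contains at most $|A|/2$ nodes of $A$.

We say that $(G,T)$ has *root width at most $k$* if $G$ has a tree decomposition in which each bag is covered by $k$ root paths. The bags themselves may be large.

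The following construction goes back to Lipton and Tarjan [1979] and Eppstein [2000]. We follow Dujmović *et al.* [2017, Theorem 12], who carry it out for breadth-first search trees. The argument does not depend on the choice of the tree.

**Lemma 3.1.** *If $G$ has Euler genus $g$, then $(G,T)$ has root width at most $2g+3$.*

*Proof:* We may assume that $G$ has at least three nodes. Take a cellular embedding of Euler genus $g$ and triangulate its faces, allowing loops and parallel edges. Cutting a surface along a tree does not disconnect it. So the dual graph has a spanning tree $T^*$ that crosses no edge of $T$. By Euler's formula, exactly $g$ edges are neither in $T$ nor crossed by $T^*$. Let $Z$ be the set of their ends.

To a face with corners $u_1,u_2,u_3$ assign the bag $(Z\cup\{u_1,u_2,u_3\})^\uparrow$. Every edge lies in a bag, and the nodes of $Z^\uparrow\cup\{r\}$ lie in all bags.

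Any other node $v$ lies in the bags of exactly those faces that are incident with $V_v$. The boundary of a thin neighborhood of $T[V_v]$ is a closed curve that visits precisely these faces. It crosses the edge from $v$ to its parent once. Every other edge that it crosses lies outside $T$ and has an end in $V_v$. Since $V_v\cap Z=\emptyset$, such an edge is dual to an edge of $T^*$. Hence these faces are connected in $T^*$. $\diamond$

Lemma 3.1 suffices for networks on a fixed surface. For the general case we use the following form of the graph minor structure theorem. It is the case of an apex graph in Dvořák and Thomas [2014, Theorem 12]; see also Dujmović *et al.* [2017, Section 5].

A *vortex* of depth at most $\kappa$ is a graph with a path decomposition $Y_1,\dots,Y_t$, where $|Y_j|\le\kappa$, and with distinct *boundary nodes* $v_j\in Y_j$.

**Structure Theorem.** *For each apex graph $H$ there is a number $\kappa$ such that every graph without an $H$-minor is obtained by clique-sums from graphs $P$, called pieces, of the following form. There is a set $A$ of at most $\kappa$ nodes such that $P-A=P_0\cup P_1\cup\dots\cup P_m$ with $m\le\kappa$, where*

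- *$P_0$ is drawn without crossings on a surface of Euler genus at most $\kappa$;*
- *$P_1,\dots,P_m$ are disjoint vortices of depth at most $\kappa$, each of which shares exactly its boundary nodes with $P_0$;*
- *there are disjoint closed discs $\Delta_1,\dots,\Delta_m$ such that $\Delta_i$ meets the drawing exactly in the boundary nodes of $P_i$, which lie on the boundary of $\Delta_i$ in their given order;*
- *every neighbor of a node of $A$ lies in $A$ or in a vortex.*

**Theorem 3.1.** *For each apex graph $H$ there is a number $k$ such that $(G,T)$ has root width at most $k$ for every connected graph $G$ without an $H$-minor and every rooted spanning tree $T$ of $G$.*

*Proof:* Tree decompositions of the pieces can be joined at bags that contain the cliques of the sums. It therefore suffices to decompose each piece $P$ into bags that are covered by boundedly many root paths of $T$. These paths may leave $P$.

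Let $B$ be the node set of $P$. By the definition of a clique-sum, $G[B]\subseteq P$, and the neighbors of any component of $G-B$ form a clique of $P$. Call a node of $P_0$ *inner* if it lies in no vortex. All edges of $P$ at an inner node belong to $P_0$.

For an inner node $v$, let $p(v)$ be its nearest proper ancestor in $B$, if there is one. The path of $T$ from $v$ to $p(v)$ either is an edge or has its interior in one component of $G-B$. In both cases $(v,p(v))$ is an edge of $P$, and hence of $P_0$.

Let $O$ be the set of inner nodes for which $p(v)$ is undefined. If $r\in B$, then $O\subseteq\{r\}$. Otherwise all nodes of $O$ are neighbors of the component of $G-B$ that contains $r$, so they form a clique of $P_0$. Thus $|O|$ is bounded in terms of $\kappa$.

We extend $P_0$ to a graph $Q$. In each disc $\Delta_i$, draw a path through the boundary nodes in their order, together with a new node $z_i$ adjacent to all of them. Then add a node $z_0$ adjacent to $z_1,\dots,z_m$ and to the nodes of $O$. Each edge at $z_0$ needs at most one handle, so the Euler genus $g$ of $Q$ is bounded in terms of $\kappa$.

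Define a spanning tree $T'$ of $Q$ with root $z_0$ as follows:

- the nodes of $O\cup\{z_1,\dots,z_m\}$ have parent $z_0$;
- the boundary nodes of $P_i$ have parent $z_i$;
- every other inner node $v$ has parent $p(v)$.

A root path of $T'$ contains at most one boundary node. Its nodes in $P_0$ have the form $v,p(v),p(p(v)),\dots$, so they lie on a single root path of $T$.

Apply Lemma 3.1 to $(Q,T')$ and delete $z_0,\dots,z_m$ from the bags. For each boundary node $v_j$ that a bag now contains, add the corresponding set $Y_j$ to that bag. Finally, add $A$ to all bags.

Every edge of $P$ now lies in a bag. For a vortex node $u$, the boundary nodes $v_j$ with $u\in Y_j$ form a path of $Q$, so the bags that contain $u$ are connected. We have obtained a tree decomposition of $P$ whose bags are covered by $(2g+3)(\kappa+1)+\kappa$ root paths of $T$. $\diamond$

The algorithm needs neither an embedding nor the pieces. It finds a decomposition by the usual balanced separator recursion, in the form used for hypertree width by Adler *et al.* [2007].

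**Lemma 3.2.** *If $(G,T)$ has root width at most $k$, then one can construct in time $n^{O(k)}$ a tree decomposition with at most $n$ bags, each of the form $Y^\uparrow$ with $|Y|\le3k+1$.*

*Proof:* The recursion receives a set $A$ with $|A|\le2k$ and a component $C$ of $G-A^\uparrow$. Put $D=A^\uparrow\cup C$, and note that $D^\uparrow=D$. It returns a decomposition of $G[D]$ with at most $|C|$ bags, one of which contains $A^\uparrow$. We start with $A=\emptyset$.

Choose $v\in C$ and put $A^+=A\cup\{v\}$. By the third standard fact, there is a set $X$ with $|X|\le k$ such that each component of $G-X^\uparrow$ contains at most $k$ nodes of $A^+$. We find $X$ by enumeration. Replace each node of $X$ by the last node of $D$ on its root path. The resulting set $X_0$ satisfies $X_0^\uparrow=X^\uparrow\cap D$. Create the bag $B=(A^+\cup X_0)^\uparrow$.

Let $C'$ be a component of $G[D]-B$, and let $K$ be the component of $G-X^\uparrow$ that contains it. Put $A'=X_0\cup(A^+\cap K)$, so that $|A'|\le2k$.

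Consider a neighbor $u\notin C'$ of $C'$. Then $u\in B$. If $u\notin X_0^\uparrow$, then $u\in K$, and $u$ lies on the root path of some $w\in A^+$. The part of this path from $u$ to $w$ avoids $X^\uparrow$, so $w\in K$. In either case $u\in (A')^\uparrow$.

Hence $C'$ is a component of $G-(A')^\uparrow$. For each such $C'$, we recurse on $(A',C')$ and join the returned bag containing $(A')^\uparrow$ to $B$. This gives a tree decomposition of $G[D]$. The bound on the number of bags holds because the sets $C'$ are disjoint subsets of $C\setminus\{v\}$. $\diamond$

## 4. THE $f$-NUCLEOLUS OF APEX-MINOR-FREE NETWORKS

We return to the notation of Section 2. To compute an $f$-nucleolus, one has to optimize over the coalitions outside a given linear subspace. Könemann and Toth [2020] showed that dynamic programs can accommodate this restriction. We express it through conditions $a(R)\ne0$, as do Ebert and Ellerbrock [2026].

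A *labeling problem* on a graph consists of a finite set of labels, including a special label $*$, and of a list of conditions and rational cost terms. Each condition and each term depends only on the label of one node or on the labels of the ends of one edge. A labeling of a node set is *admissible* if it satisfies all conditions inside that set. We denote the set of nodes labeled $*$ by $R$.

**Lemma 4.1.** *Suppose we are given a labeling problem, a tree decomposition, the list of admissible labelings of each bag, an integer $j$ and rational node weights $a$. In time polynomial in this input, we can find a cheapest admissible labeling of the graph with $|R|=j$ and $a(R)\ne0$, or decide that none exists.*

*Proof:* Root the decomposition, and assign each node and each cost term to one bag that contains the nodes involved. For an admissible labeling $\psi$ of a bag $B$, let $\omega(B,\psi)$ be the contribution of the items assigned to $B$ to the triple $(|R|,a(R),\text{cost})$. Using Minkowski sums, define
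$$\Omega(B,\psi)=\{\omega(B,\psi)\}+\sum_{B'\text{ child of }B}\ \ \bigcup_{\psi'}\Omega(B',\psi'),$$
where $\psi'$ ranges over the admissible labelings of $B'$ that agree with $\psi$ on $B\cap B'$. The union of these sets at the root consists of the triples of all admissible labelings of the graph.

Say that $\Omega'\subseteq\Omega$ *represents* $\Omega$ if, for all $i$ and $\beta$, both sets have the same minimum cost among the triples with first entry $i$ and second entry different from $\beta$. Two triples for each $i$ suffice: a cheapest one, and a cheapest one with a different second entry.

Representation is transitive and is preserved by unions. It is also preserved by sums. Indeed, if the second entries of two summands satisfy $\alpha_1+\alpha_2\neq\beta$, then the first summand can be replaced by a representative that is no more expensive and avoids the value $\beta-\alpha_2$. The second summand is then treated in the same way.

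So we may prune to a representing set after every operation, and the recursion takes polynomial time. Back pointers yield the labeling. $\diamond$

**Lemma 4.2.** *Fix an apex graph $H$, and suppose the network has no $H$-minor. Given a rational $\lambda\ge0$, vectors $x,a\in\mathbb Q^N$ and an integer $j$, we can solve in polynomial time*
$$\min\{\lambda\, b(R)+x(R)\mid R\text{ a subtree},\ |R|=j,\ a(R)\ne0\}.$$

*Proof:* The case $j=1$ is handled by enumeration, so we may assume that $b(R)=c(N\setminus R)$. We try each $r\in N$ as the top node of $R$.

The components of $T-R$ are $V\setminus V_r$ and the *hanging* sets $V_u$, where $u\notin R$ has its parent in $R$. By (**T**), $c(N\setminus R)$ equals $l(T-R)$ plus the least length of a set of edges of $G^+-R$ that connects these components.

We encode such a set by a labeling of $G[V_r]$. Besides $*$, the labels are the triples $(p,q,d)$, where $p\in V_r$, $(p,q)$ is an edge of $G^+$ and $1\le d\le n$. The conditions are:

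(**L1**) The node $r$ has label $*$. If a node has a label other than $*$, then each of its children has the same label.

(**L2**) If $u$ has label $(p,q,d)$ and its parent has label $*$, then $p\in V_u$.

(**L3**) If $p$ has label $(p,q,d)$ and $q\in V_r$, then the label of $q$ is a triple with last entry less than $d$.

Each condition concerns a node or an edge of $G[V_r]$. In an admissible labeling, $R$ is a subtree with top node $r$, and every hanging set carries a single label $(p,q,d)$ and contains $p$. By (**L3**), the edge $(p,q)$ leads to $V\setminus V_r$ or to a hanging set with smaller $d$. So these edges connect all components. Conversely, every spanning tree on the components arises in this way: direct it towards $V\setminus V_r$ and let $d$ be the depth.

Charge $r$ with $l(T)$ minus the length of the edge to its parent. Charge a node $u\ne r$ with parent $v$ with
$$\begin{array}{ll}0&\text{if } v\notin R,\\ -l(u,v)&\text{if } u,v\in R,\\ l(p,q)-l(u,v)&\text{if } v\in R\text{ and } u\text{ has label }(p,q,d).\end{array}$$
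For a given $R$, the least possible sum of the charges is $c(N\setminus R)$. As cost terms we take $\lambda$ times the charges, and $x(u)$ for each $u\in R$.

Apply Theorem 3.1 and Lemma 3.2 to $(G[V_r],T[V_r])$. By (**L1**), an admissible labeling of a root path equals $*$ on an initial segment and is constant on the rest. There are at most $n^4$ such labelings. Hence a bag has at most $n^{4(3k+1)}$ admissible labelings, and these can be listed. Lemma 4.1 completes the proof. $\diamond$

For a non-zero $a\in\mathbb Q^N$ with $a(N)=0$, let $K(a)$ be the polytope of all pairs $(x,\delta)$ with $x\in\text{core}(\gamma)$, $\delta\ge0$ and
$$x(S)\le\gamma(S)-\delta f(S)\qquad\text{for all } S\text{ with } a(S)\ne0.\tag{4.1}$$

**Remark 4.1** Suppose $f=\gamma$. Adding the constraints for $S$ and $N\setminus S$ and using $c(N)>0$, we find that $\delta\le1$ on $K(a)$. In the same way, $\epsilon\le1$ in $(P_f)$.

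The next lemma is the scheme of Maschler *et al.* [1979], combined with the ellipsoid method.

**Lemma 4.3.** *If the separation problems for core$(\gamma)$ and for the polytopes $K(a)$ can be solved in polynomial time, then the $f$-nucleolus and the optimal value of $(P_f)$ can be computed in polynomial time.*

*Proof:* Put $X_0=\text{core}(\gamma)$. As long as $X_{i-1}$ has more than one point, let $\mathcal F_i$ be the family of coalitions $S$ for which $x(S)$ is not constant on $X_{i-1}$. Define
$$\epsilon_i=\max_{x\in X_{i-1}}\ \min_{S\in\mathcal F_i}e(S,x),$$
and let $X_i$ be the set of maximizers.

The excesses of coalitions outside $\mathcal F_i$ are constant on $X_{i-1}$. So each point of $X_i$ is lexicographically better than each point of $X_{i-1}\setminus X_i$. By convexity, some $S\in\mathcal F_i$ has excess $\epsilon_i$ throughout $X_i$, and therefore the dimension drops. After fewer than $n$ rounds a single point remains, and this point is the $f$-nucleolus.

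Let $\mathcal A_i$ be a basis, consisting of differences of vertices of $X_{i-1}$, of the linear space parallel to $X_{i-1}$. Then $S\in\mathcal F_i$ if and only if $a(S)\ne0$ for some $a\in\mathcal A_i$. Consider the polytope
$$Q_i=\{(x,\delta_1,\dots,\delta_i)\mid (x,\delta_j)\in K(a)\text{ for all } j\le i,\ a\in\mathcal A_j\}.$$
Up to sign, the coefficients of its defining inequalities are $0$, $1$ and values of $\gamma$ and $f$. The set $X_i\times\{(\epsilon_1,\dots,\epsilon_i)\}$ is the face on which $(\delta_1,\dots,\delta_i)$ is lexicographically maximal. Hence the encoding lengths of $\epsilon_i$, of the vertices of $X_i$ and of $\mathcal A_{i+1}$ are bounded by a polynomial that does not depend on $i$.

We can separate over $Q_i$. A separation algorithm for a polytope with inequalities of polynomial encoding length allows us to optimize over it and to find vertices that span its affine hull (Grötschel *et al.* [1988, Chapter 6]). So each round takes polynomial time.

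Finally, we compute the optimal value of $(P_f)$. If the core has dimension $n-1$, then $\mathcal F_1$ contains all $S\neq\emptyset,N$ and the value is $\epsilon_1$. Otherwise the constraint of some such $S$ is tight on the whole core, and the value is $0$. $\diamond$

We can now prove our main result.

**Theorem 4.1.** *Fix an apex graph $H$, let $\gamma\in\{c,\bar c\}$, and let $f$ be a size priority or the cost priority. For games with a network that has no $H$-minor, the following can be done in polynomial time:*

(a) *testing membership in core$(\gamma)$ and optimizing a linear function over it;*

(b) *computing the $f$-nucleolus, unless $\gamma=c$ and $f$ is the cost priority;*

(c) *computing an element of $f$-leastcore$(\gamma)$ and the optimal value of $(P_f)$.*

*Proof:* (a) By (2.1) and Lemma 2.2, an allocation $x$ lies in the core if and only if
$$x(N\setminus R)\le b(R)\qquad\text{for all subtrees } R.\tag{4.2}$$
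Since $x(N\setminus R)=c(N)-x(R)$, a violated inequality can be found by Lemma 4.2 with $\lambda=1$, $a\equiv1$ and $j=1,\dots,n$. Optimization follows by the ellipsoid method.

(b) By Lemma 4.3, it suffices to separate over $K(a)$. In view of (a) and Remark 4.1, we may assume that $x\in\text{core}(\gamma)$, that $\delta\ge0$, and that $\delta\le1$ in the case of the cost priority. Put $f'(R)=\varphi_n(n-|R|)$ for a size priority and $f'(R)=b(R)$ for the cost priority.

*Claim:* Under these assumptions, (4.1) is equivalent to
$$x(N\setminus R)\le b(R)-\delta f'(R)\qquad\text{for all subtrees } R\text{ with } a(R)\ne0.\tag{4.3}$$

Because $a(N)=0$, the inequalities (4.3) follow from (4.1) and (2.1).

Conversely, assume (4.3) and let $a(S)\ne0$. In the partition of Lemma 2.2, some part $R$ has $a(R)\ne0$. The terms of the other parts are non-negative by (4.2), so
$$\gamma(S)-x(S)\ \ge\ b(R)-x(N\setminus R).$$
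For a size priority, the right-hand side is at least $\delta\varphi_n(n-|R|)\ge\delta f(S)$.

For $f=\gamma=\bar c$, we have $x\geq0$, because $x(N\setminus\{v\})\le\bar c(N\setminus\{v\})\le c(N)$ for every $v$. Therefore
$$(1-\delta)\big(\bar c(S)-x(S)\big)\ \ge\ (1-\delta)\big(b(R)-x(N\setminus R)\big)\ \ge\ \delta\,x(N\setminus R)\ \ge\ \delta\,x(S),$$
where the middle step is (4.3). This is (4.1) for $S$, and the claim is proved.

For each size $j=|R|$, we test (4.3) by Lemma 4.2, with $\lambda=1$ for a size priority and $\lambda=1-\delta$ for the cost priority. A violated inequality is valid for $K(a)$, and its coefficients can be computed without evaluating $\bar c$.

(c) By (b) and Lemma 4.3, only the case $f=\gamma=c$ remains. We may restrict $(P_f)$ to $0\le\epsilon\le1$. Suppose the constraints hold for the complements of all subtrees, and let $S\ne\emptyset,N$. With $R_1,\dots,R_m$ as in Lemma 2.1,
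$$\begin{aligned}x(S)&=\sum_i x(N\setminus R_i)-(m-1)c(N)\\&\le(1-\epsilon)\big(c(S)+(m-1)c(N)\big)-(m-1)c(N)\ \le\ (1-\epsilon)c(S).\end{aligned}$$
So Lemma 4.2 with $\lambda=1-\epsilon$ and $a\equiv1$ solves the separation problem for $(P_f)$. $\diamond$

**Remark 4.2** Dvořák, Kakatelis and Knop [2026] work with a connected graph on $V$ and give infinite cost to coalitions that cannot reach $s$. To test an allocation $x$ in that model, give all missing edges one common length that exceeds $\sum_v|x(v)|$ plus the sum of all finite lengths. The answer is unchanged, and the given graph minus $s$ is a network. Hence Theorem 4.1(a) also solves their planar problem for allocations.

The case left out of Theorem 4.1(b) can be handled for smaller classes by routine dynamic programming. We include it to complete the classification.

**Theorem 4.2.** *Fix a planar graph $H$. For games with positive lengths and a network that has no $H$-minor, the nucleon of $c$ can be computed in polynomial time.*

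*Proof:* The network has bounded treewidth (Robertson and Seymour [1986b]), so we can construct a tree decomposition with bags of bounded size (Bodlaender [1996]).

Label each player $v$ with $*$ or with a pair $(q,d)$, where $q$ is a neighbor of $v$ in $G^+$ and $1\le d\le n$. If $q\ne s$, require that $q$ carries a pair with smaller second entry. For a given $R$, the edges $(v,q)$ of the admissible labelings form exactly the spanning trees of $G^+-R$.

Let the label $*$ cost $x(v)$, and let the label $(q,d)$ cost $(1-\delta)l(v,q)$. For $\delta\le1$, Lemma 4.1 minimizes $(1-\delta)c(N\setminus R)+x(R)$ over all sets $R\subseteq N$ with $a(R)\ne0$. Together with Theorem 4.1(a) and Remark 4.1, this separates over $K(a)$. Now apply Lemma 4.3. $\diamond$

## 5. HARD NETWORKS

In this section, lengths are specified on $G^+$ only. Every other pair $u,v$ receives the length $\max\{l(u,s),l(v,s)\}$.

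The first reduction takes the Steiner node and the guardian from the construction of Faigle *et al.* [1997] and Faigle, Kern and Paulusma [2000]. We start from Steiner trees instead of covers, which allows the guardian to sit inside the planar part.

**Theorem 5.1.** *Let $\gamma\in\{c,\bar c\}$, and let $f$ be a size priority or the cost priority. For games whose network is an apex graph, testing membership in core$(\gamma)$ is coNP-complete, and computing an element of $f$-leastcore$(\gamma)$ is NP-hard. In particular, computing the $f$-nucleolus is NP-hard.*

*Proof:* Let $H$ be a connected planar graph with $h$ nodes, and let $Z$ be a set of $q\ge2$ terminals. Let $\tau\le h-1$ be the least number of edges of a tree in $H$ that contains $Z$. Deciding whether $\tau$ is below a given bound is NP-complete (Garey and Johnson [1979, ND12]).

Put $A=qh$ and $L=8h(h+1)$, and choose a guardian $g\in Z$. Attach $L$ pendant nodes to each terminal, and let $W$ be the set of these $qL$ nodes. Add a node $St$ adjacent to all others. The result is an apex graph $G$ with $n$ nodes. With $B=nA$, the lengths are

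- $B+1$ for the edges of $H$;
- $B$ for the other edges of $G$ and for $(g,s)$;
- $B+A$ for the other supply links.

Write $c(S)=B|S|+\rho(S)$. Since $0\le\rho(S)\le B$, the function $c$ is monotone, so $c=\bar c$. If $St\in S$, then $\rho(S)=0$ when $g\in S$ and $\rho(S)=A$ otherwise. For an allocation $x$, put $y(v)=x(v)-B$. Then $y(N)=0$ and $c(S)-x(S)=\rho(S)-y(S)$.

*Claim (1):* Every core allocation satisfies $y(W)\le A+\tau$.

The coalitions $N\setminus\{v\}$ give $y(g)\ge-A$, and $y(v)\ge0$ for the other nodes of $H$. Let $S$ consist of $W$ and the nodes of an optimal Steiner tree. Then $y(W)-A\le y(S)\le\rho(S)\le\tau$, which proves the claim.

For an integer $k$ with $1\le k\le h-1$, put
$$t=\frac{A+k-\frac12}{qL}\ \le\ \frac1{4(h+1)}.$$
Define the allocation $x^k$ by $y(w)=t$ on $W$, $y(g)=2t-A$, and $y(v)=2t$ on the other nodes of $H$. The value $y(St)$ is determined by $y(N)=0$.

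*Claim (2):* Let $k\le\tau$. Then $c(S)-x^k(S)=t$ if $S=N\setminus\{w\}$ with $w\in W$, and $c(S)-x^k(S)\ge2t$ for all other $S\ne\emptyset,N$.

If $St\in S$, then $\rho(S)-y(S)=t|W\setminus S|+2t|V(H)\setminus S|$, as required.

Let $St\notin S$. Suppose a MST of $S\cup\{s\}$ in $G^+$ has $\mu\ge1$ supply links and $\nu$ edges of $H$. Whether or not $g\in S$,
$$\rho(S)-y(S)\ \ge\ A\mu+\nu-t|S\cap W|-2ht .$$
Since $\frac12-2ht\ge2t$, it suffices to show that $A\mu+\nu-t|S\cap W|\ge\frac12$. There are three cases.

- If $\mu\ge2$, this follows from $t|W|=A+k-\frac12$ and $k\le A$.
- If $S$ misses all pendant nodes of some terminal, then $t|S\cap W|\le(1-\frac1q)(A+k)\le A-1$.
- Otherwise the MST minus $s$ is connected and contains a pendant node of every terminal. Its edges in $H$ then connect $Z$, so $\nu\ge\tau\ge k$.

This proves Claim (2).

By the two claims, $x^k$ lies in the core if and only if $k\le\tau$. So membership is coNP-hard. It is in coNP because a violated constraint is certified by a coalition and a tree.

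The number $f^w=f(N\setminus\{w\})$ is the same for all $w\in W$. Moreover, $f(S)\le2f^w$ for all $S\neq\emptyset,N$; for the cost priority, this follows from $c(S)\le Bn\le2B(n-1)$. Take $k=\tau$. By Claim (2), the pair $(x^\tau,t/f^w)$ is feasible for $(P_f)$.

Hence every $x\in f$-leastcore$(\gamma)$ satisfies $y(w)=c(N\setminus\{w\})-x(N\setminus\{w\})\ge t$ for all $w\in W$. With Claim (1), we obtain
$$A+\tau-\tfrac12\ \le\ y(W)\ \le\ A+\tau .$$
So $\tau=\lceil y(W)\rceil-A$ can be read off from $x$. $\diamond$

We now show that the exception in Theorem 4.1(b) is needed. The proof of that part used $x\ge0$, whereas the core of $c$ may contain vectors with negative entries.

**Theorem 5.2.** *Computing the nucleon of $c$ is NP-hard for games with positive lengths and a planar network.*

*Proof:* Let $H$ be a planar graph with node set $U$, where $|U|=h\geq1$, and with $m$ edges. Computing the size $\tau$ of a minimum vertex cover of $H$ is NP-hard (Garey and Johnson [1979, GT1]).

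Subdivide each edge of $H$ by a node $w$, and attach a pendant node $v'$ to each $v\in U$. Call the resulting node set $N'$. Add a separate edge $(g,g')$, and let $N=N'\cup\{g,g'\}$. This network is planar.

Put $C=24h+9m$ and $K=C^2$. All network edges inside $N'$ have length $3$, and
$$l(v,s)=3,\quad l(v',s)=21,\quad l(w,s)=9,\quad l(g,s)=l(g,g')=K,\quad l(g',s)=5K.$$
The cost of a coalition is the sum of the costs of its parts in $N'$ and in $\{g,g'\}$. A player of $S\subseteq N'$ contributes $3$ to $c(S)$ if it lies in $U$ or has a neighbor in $S\cap U$. Otherwise it contributes the length of its supply link. In particular, $c(S)\le C$.

Let $x$ be the nucleon. The core constraints for the complements of $\{w\}$, $\{v,v'\}$ and $\{g,g'\}$ give lower bounds that add up to $c(N)$. So they are tight:
$$x(w)=3,\qquad x(v)+x(v')=6,\qquad x(g)+x(g')=2K.$$

For distinct players $i,j$, let $\eta_{ij}$ be the least excess $e(S,x)=1-x(S)/c(S)$ of a coalition with $i\in S$ and $j\notin S$. We have the usual kernel condition $\eta_{ij}=\eta_{ji}$. Indeed, if $\eta_{ij}<\eta_{ji}$, then moving a small amount of cost from $i$ to $j$ improves the list of excesses lexicographically.

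Put $\theta=1-\eta_{gg'}$ and
$$\Psi=\max_{S\subseteq N'}\big(x(S)-\theta c(S)\big)\ \ge\ 0 .$$

*Claim (1):* $\Psi=\frac14\big(x(g')-5x(g)\big)$ and $0\le\theta-\frac13\le\frac1{3C}$.

The number $\theta$ is the largest ratio $x(S)/c(S)$ among the coalitions that contain $g$ but not $g'$. It is also the largest ratio among those that contain $g'$ but not $g$. Hence
$$x(g)+\Psi=\theta K,\qquad x(g')+\Psi=5\theta K.$$
Eliminating $\theta$ gives the first statement. Adding the equations gives $\theta=\frac13+\frac{\Psi}{3K}$. In particular $\theta>0$, so $x(S)\le c(S)\le C$ for $S\subseteq N'$ implies $\Psi\le C$. The second statement follows.

*Claim (2):* For $v\in U$, write $x(v)=3-z$ and $x(v')=3+z$. Then $|z-9|\le\frac9{4C}$.

If $v\in S$ and $v'\notin S$, the core constraint for $S\cup\{v'\}$ gives $c(S)-x(S)\ge z$. Equality holds for $S=\{v,g,g'\}$. If $v'\in S$ and $v\notin S$, the core constraint for $S\setminus\{v'\}$ gives $c(S)-x(S)\ge18-z$. Equality holds for $S=\{v',g,g'\}$.

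Let $\eta=\eta_{vv'}=\eta_{v'v}\ge0$. The two three-player coalitions cost at least $2K$, so both $z$ and $18-z$ are at least $2K\eta$. Hence $\eta\le\frac9{2K}$.

By Claim (1), a coalition that contains $g'$ but not $g$ has excess at least $1-\theta>\frac12>\eta$. So the coalitions that attain $\eta_{vv'}$ and $\eta_{v'v}$ cost at most $2K+C$. Therefore both $z$ and $18-z$ are at most $(2K+C)\eta$. We conclude that $|2z-18|\le C\eta\le\frac9{2C}$, as claimed.

Define $x^0$ on $N'$ by $x^0(v)=-6$, $x^0(v')=12$ and $x^0(w)=3$, and put
$$\Psi_0=\max_{S\subseteq N'}\big(x^0(S)-\tfrac13c(S)\big).$$
By the two claims, $|\Psi-\Psi_0|\le\frac{9h}{4C}+\frac13<\frac12$.

*Claim (3):* $\Psi_0=5h+2m-\tau$.

Fix $D=S\cap U$ and choose the rest of $S$ optimally. The pair $v,v'$ then contributes $4$ if $v\in D$ and $5$ otherwise. An edge of $H$ contributes $2$ if $D$ covers it and $0$ otherwise. Adding an end of an uncovered edge to $D$ increases the total. So the maximum is attained when $D$ is a minimum vertex cover, which proves the claim.

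By Claim (1), the nucleon gives us $\Psi$. Rounding yields $\Psi_0$, and hence $\tau$. $\diamond$

A minor-closed class that excludes a graph $H$ contains no graph with an $H$-minor. So Theorems 4.1, 4.2, 5.1 and 5.2 establish the table in Section 1. In particular:

**Corollary 5.1.** *Assume P $\ne$ NP, and let $\mathcal G$ be a minor-closed class. The nucleolus of MCST-games with a network in $\mathcal G$ can be computed in polynomial time if and only if $\mathcal G$ excludes an apex graph. The same is true for a least core allocation, for the per-capita nucleolus, and for the corresponding problems in the monotone game.*

Several questions remain. Our algorithms use the ellipsoid method, and their exponent is large and depends on the excluded graph. A fast combinatorial algorithm for the planar nucleolus would be of interest.

Theorem 4.1 restricts the graph of useful links. It does not cover Euclidean distances in the plane, or the game $c$ on the shortest path completion of a planar graph, because the useful links may cross in these games.

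Finally, Faigle, Kern and Paulusma [2000] ask about priorities that favor small coalitions. If $f$ vanishes except on singletons, then $(P_f)$ is a linear program over the core with at most $n$ further constraints, and the separation algorithm of Theorem 4.1(a) solves it on apex-minor-free networks. For $f(S)=1/|S|$ and $f(S)=e^{-|S|}$, our reduction to subtrees does not apply, and we leave the planar case open.
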